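# Improving the worst-case error rate of the exponential transformation is NP-hard, even for convex posynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a posynomial of degree $k$ on the box $[1,r]^n$, the exponential transformation (ET) gives a convex underestimator that is at most a factor $S(r)^k$ below the function, where $S(r)$ is Specht's ratio. In this paper, it is asked whether any efficient technique has a substantially better guarantee. Fix a rational $r>1$ and a sufficiently large $k$, and consider homogeneous polynomials of degree $k$ with positive coefficients. It is shown to be NP-hard to distinguish those that are *convex on the whole box* from those whose convex envelope is within a factor $r^{k^{5/6}}$ of the ET along the whole diagonal of the box. Hence, unless P = NP, every polynomial-time underestimation technique that is valid for all such polynomials loses a factor $S(r)^{k-o(k)}$ on some convex one. It is also shown that, already in degree five, recognizing convexity on the box is NP-hard with a gap that does not depend on the dimension.

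**Keywords:** posynomial functions; convex underestimators; exponential transformation; convex envelope; recognition of convexity; hardness of approximation

**AMS Subject Classification:** 90C26; 90C60; 68Q17

## 1. Introduction

A positive signomial term can be relaxed by substituting $x=\mathrm e^X$ and replacing $X=\ln x$ with a secant [16]. Lundell and Westerlund [15] proved that this exponential transformation (ET) is always at least as tight as the negative power transformation. They also showed by examples that the positive power transformation can be tighter than the ET. Further underestimators are given in [12–14], and error bounds for the envelopes of monomials in [1].

These comparisons concern particular techniques. A solver may also treat all terms jointly, solve semidefinite programs, or try to detect that the function is already convex. How much can the best of *all* polynomial-time techniques gain over the ET? This question does not appear to have been considered.

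On $[1,r]^n$, the ET loses at most a factor $S(r)^k$ in degree $k$, where $S(r)$ is Specht's ratio [19]. It is proved here that, for fixed $r$ and $k\to\infty$, no polynomial-time technique has a smaller base than $S(r)$ unless P = NP. This remains true if the technique, while valid for all posynomials, is judged only on convex ones.

Computing the envelope of a multilinear function is known to be NP-hard [9], and so is approximately maximizing a polynomial over a polytope [7]. Recognizing convexity is NP-hard for quartics [4], for cubics on a box [3] and, in three different senses, for signomials [21]. The gaps established for these recognition problems are inverse polynomial in the dimension. The gaps obtained here are independent of the dimension, and in large degree they are asymptotically as large as possible.

The proof starts from Håstad's theorem on linear equations [10]. It uses the grid pattern of Samorodnitsky and Trevisan [18] (see also [11]) and the direct sums of Chan [8]. Reductions of this kind make the *values* of a polynomial look like those of a random one, a viewpoint developed in [6]. Convexity requires control of the *Hessian*, in every direction and at every point. This is obtained from two additional ideas. The equations are arranged so that they can avoid any two prescribed factors of a term, and the factors are sampled with replacement, which makes the main part of the Hessian positive semidefinite.

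The ET and its error are recalled in Section 2. General underestimation techniques are defined in Section 3, where the required hardness result is also given. The main theorems are proved in Section 4, their consequences are derived in Section 5, and Section 6 concludes the paper.

## 2. Underestimation of posynomial functions

### 2.1 *The ET and the convex envelope*

A posynomial

$$f(\boldsymbol x)=\sum_j c_j\prod_{i=1}^n x_i^{p_{ji}},\qquad c_j>0,$$

is here called a *form of degree $k$* if the powers are nonnegative integers with $\sum_i p_{ji}=k$ for all $j$, and the coefficients are rational with $\sum_jc_j=1$.

The boxes considered are $B=[\underline x,\overline x]^n$ with $0<\underline x<\overline x$. The notation

$$\rho=\overline x/\underline x,\qquad \lambda(t)=\frac{t-\underline x}{\overline x-\underline x}$$

is used throughout, and $\mathbf 1$ is the vector of ones. The convex envelope of $f$ on $B$ is

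$$\operatorname{vex}_Bf(\boldsymbol x)=\min\ \mathbb E f(\boldsymbol Y), \tag{1}$$

where the minimum is over random points $\boldsymbol Y\in B$ with finitely many values and mean $\boldsymbol x$.

**DEFINITION 2.1 (ET).** *The ET underestimator of a form $f$ on $B$ is the convex function*

$$f^B_{\mathrm E}(\boldsymbol x)=\sum_jc_j\exp\Big(\sum_ip_{ji}\hat X(x_i)\Big),\qquad \hat X(t)=\ln\underline x+\lambda(t)\ln\rho .$$

All forms of degree $k$ agree on the diagonal of the box, and so do their ET underestimators:

$$f(t\mathbf 1)=t^k,\qquad f^B_{\mathrm E}(t\mathbf 1)=\underline x^k\rho^{k\lambda(t)}. \tag{2}$$

The following error bound is the classical estimate of Specht [19].

**PROPOSITION 2.2.** *Let $S(\rho)=(\rho-1)\rho^{1/(\rho-1)}/(\mathrm e\ln\rho)$. Every form of degree $k$ satisfies*

$$f^B_{\mathrm E}\le\operatorname{vex}_Bf\le f\le S(\rho)^kf^B_{\mathrm E}\quad\text{on }B.$$

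*The last inequality is an equality at $t^*\mathbf 1$, where $t^*=(\overline x-\underline x)/\ln\rho$.*

*Proof.* The concave function $\ln t-\hat X(t)$ vanishes at both endpoints and has its maximum $\ln S(\rho)$ at $t^*$. Thus, each of the $k$ factors of a term is underestimated by a ratio between $1$ and $S(\rho)$. ∎

For instance, $S(2)\approx1.06$, $S(10)\approx1.86$ and $S(100)\approx8.29$. Since the ET leaves factors with negative powers unchanged, the same inequalities hold for every posynomial in which the positive powers of each term sum to at most $k$.

### 2.2 *An illustrative example*

*Example 2.3.* Let $B=[1,9]^4$, $f_1=x_1x_2x_3x_4$ and $f_2=((x_1+x_2+x_3+x_4)/4)^4$, the latter written as a sum of terms. At the centre of $B$, both functions equal $625$ and both ET underestimators equal $81$.

The centre is the midpoint of $(1,1,9,9)$ and $(9,9,1,1)$, so the envelope of $f_1$ is $81$ there and the ET is exact. The function $f_2$ is convex, so its envelope is $625$ and the whole gap is due to the ET.

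A good technique should tell these two situations apart. It is shown in Section 4 that, in large degree, this is NP-hard even approximately.

## 3. General underestimation techniques

**DEFINITION 3.1.** *A bounding procedure is an algorithm that, given a form $f$, a rational box $B$ and a rational point $\boldsymbol x\in B$, returns a rational number $\mathcal A(f,B,\boldsymbol x)\le\operatorname{vex}_Bf(\boldsymbol x)$. It is called polynomial if it runs in polynomial time for each fixed degree.*

Every convex underestimator that can be constructed and evaluated from below in polynomial time gives such a procedure. Examples are the transformations in [15], the αBB underestimator with interval Hessian bounds [2], the factorable relaxations in [20] and linear or semidefinite hierarchies at a fixed level.

The only deep result needed is the following consequence of the PCP theorem [5] and the parallel repetition theorem [17].

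**THEOREM 3.2.** *For every $\delta>0$ there are finite sets $A,A'$ and a polynomial-time algorithm that maps a Boolean formula to a bipartite graph with a map $\pi:A'\to A$ on each edge $(u,u')$. Left vertices are labelled from $A$ and right vertices from $A'$, and an edge is satisfied if its map sends the label of $u'$ to the label of $u$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $\delta$ of them.*

The next lemma is the theorem of Håstad [10]. His argument is included since the statement is needed for three arbitrary bounded functions. Here $\mathbb Z_q$ denotes the integers modulo $q$, and $\zeta=\exp(2\pi\mathrm i/q)$.

**LEMMA 3.3.** *Fix an integer $q\ge2$ and a rational $\varepsilon\in(0,1)$. A Boolean formula can be mapped in polynomial time to a finite set $V$ and an explicitly listed rational distribution of tuples $(v_1,v_2,v_3,b)\in V^3\times\mathbb Z_q$ with the following properties.*

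(i) *If the formula is satisfiable, there is a map $\sigma:V\to\mathbb Z_q$ such that $\sigma(v_3)+b=\sigma(v_1)+\sigma(v_2)$ with probability at least $1-\varepsilon$.*

(ii) *Otherwise, for all $\xi\in\mathbb Z_q\setminus\{0\}$ and all $F_1,F_2,F_3:V\to\mathbb C$ of modulus at most one,*

$$\big|\mathbb E\,F_1(v_1)F_2(v_2)F_3(v_3)\zeta^{\xi b}\big|\le\varepsilon .$$

*Proof.* Apply Theorem 3.2 with $\delta=\varepsilon^3$ and fix $a_0\in A'$. Draw a uniform edge $(u,u')$ with map $\pi$, and uniform vectors $y\in\mathbb Z_q^A$ and $y'\in\mathbb Z_q^{A'}$. Draw also $\nu\in\mathbb Z_q^{A'}$ with independent coordinates, each uniform with probability $\varepsilon$ and zero otherwise. Set

$$z=y\circ\pi+y'+\nu,\quad b=z(a_0),\quad v_1=(u,y),\quad v_2=(u',y'),\quad v_3=(u',z-b\mathbf 1).$$

For (i), take a satisfying labelling and let $\sigma$ map a pair (vertex, vector) to the coordinate of the vector at the label of the vertex. The equation holds whenever $\nu$ vanishes at the label of $u'$.

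For (ii), put $G_{u'}(z)=F_3(u',z-z(a_0)\mathbf 1)\zeta^{\xi z(a_0)}$, and use the Fourier coefficients $\hat G(\alpha)=\mathbb E_zG(z)\zeta^{-\alpha\cdot z}$. Since $G_{u'}(z+\mathbf 1)=\zeta^\xi G_{u'}(z)$, the coefficient $\hat G_{u'}(\alpha)$ vanishes unless the entries of $\alpha$ sum to $\xi$. For such $\alpha$, the vector $\pi\alpha\in\mathbb Z_q^A$, obtained by summing $\alpha$ over the fibres of $\pi$, is nonzero.

Let $|\alpha|$ be the size of the support of $\alpha$. The expectation in (ii) equals

$$\mathbb E_{(u,u')}\sum_{\alpha\ne0}\hat G_{u'}(\alpha)\,\hat F_{1,u}(-\pi\alpha)\,\hat F_{2,u'}(-\alpha)\,(1-\varepsilon)^{|\alpha|}.$$

By the Cauchy–Schwarz inequality, Parseval's identity and the bound $(1-\varepsilon)^{2|\alpha|}\le1/(\varepsilon|\alpha|)$, its squared modulus is at most

$$\frac1\varepsilon\,\mathbb E_{(u,u')}\sum_{\alpha\ne0}\frac{|\hat G_{u'}(\alpha)|^2\,|\hat F_{1,u}(-\pi\alpha)|^2}{|\alpha|}. \tag{3}$$

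Now label the vertices independently at random. The vertex $u'$ picks $\alpha$ with probability $|\hat G_{u'}(\alpha)|^2$ and takes a uniform element of its support. The vertex $u$ picks $\alpha'\neq0$ with probability $|\hat F_{1,u}(\alpha')|^2$ and takes any element of its support. With the remaining probability, the labels are arbitrary.

If $\alpha'=-\pi\alpha$, the label of $u$ has a preimage in the support of $\alpha$, so the edge is satisfied with probability at least $1/|\alpha|$. Hence the expectation in (3) is at most $\delta$, and (3) is at most $\varepsilon^2$. ∎

## 4. Comparison of the ET with the convex envelope

### 4.1 *Construction of the posynomial*

The following data are fixed, i.e. they do not depend on the Boolean formula:

- integers $k,q\ge2$ and rationals $r>1$ and $\gamma\in(0,1/2)$;
- a finite set $W$ of *sites* and a family of subsets of $W$, called *lines*, such that every site lies on at least four lines and two distinct lines share at most one site;
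- a *shift rule*, which assigns a vector $\beta\in\mathbb Z_q^k$ to each sequence $(w_1,\dots,w_k)\in W^k$.

Let $C\subseteq\mathbb Z_q^W$ be the group generated by the indicator vectors $\mathbf 1_L$ of the lines. A *corner* is a triple $(w,L,L')$, where $L$ and $L'$ are distinct lines through the site $w$. Let $D$ be the number of corners, and apply Lemma 3.3 with

$$\varepsilon=\frac{\gamma}{D+qk^3r^k}. \tag{4}$$

A random term is generated in three independent steps.

1. For each corner $(w,L,L')$, draw independently a tuple $(v_1,v_2,v_3,b)$. Give $v_1$ to all sites in $L\setminus\{w\}$, give $v_2$ to all sites in $L'\setminus\{w\}$, and give $v_3$ and $b$ to $w$. For each site $w$, let $Z_w$ be the list of elements of $V$ that it has received, in a fixed order of the corners. Let $b_w$ be the sum of the numbers that it has received.

2. Draw $d$ uniformly from $C$.

3. Draw $w_1,\dots,w_k$ independently and uniformly from $W$, and let $\beta$ be given by the shift rule. Call the index $s$ *new* if $w_s\notin\{w_1,\dots,w_{s-1}\}$, and *repeated* otherwise. If $s$ is new, set $a_s=b_{w_s}+d_{w_s}+\beta_s$. If $s$ is repeated, draw $a_s$ uniformly from $\mathbb Z_q$, independently of everything else. Finally, set $Q_s=(Z_{w_s},a_s)$.

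There is one variable $x(Z,a)$ for each possible list $Z$ and each $a\in\mathbb Z_q$. The posynomial is

$$f(\boldsymbol x)=(1-\gamma)\,\mathbb E\prod_{s=1}^kx(Q_s)+\gamma\,\mathbb E\,x(Q_1)^k . \tag{5}$$

This is a form of degree $k$. Since $D$ is a constant, all outcomes of the three steps can be listed, and $f$ can be written down, in polynomial time.

**LEMMA 4.1.** *Let $J$ consist of at most two sites. Given step 1 and $w_1,\dots,w_k$, the numbers $a_s$ with $w_s\in J$ are independent and uniform. In particular, all $Q_s$ have the same distribution $\mu$, and $\mu(Z,a)$ does not depend on $a$.*

*Proof.* For two distinct sites, there is a line through either one that misses the other. Hence $C$ projects onto $\mathbb Z_q^J$, and the numbers $d_w$, $w\in J$, are independent and uniform. Each site has at most one new index, and the repeated indices use independent uniform numbers. ∎

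### 4.2 *The two cases*

The next lemma is the central step.

**LEMMA 4.2.** *If the formula is unsatisfiable, then the form (5) is convex on $[1,r]^n$.*

*Proof.* Fix $\boldsymbol x\in[1,r]^n$ and a direction $\boldsymbol h\in\mathbb R^n$. Put $\|\boldsymbol h\|^2=\mathbb E\,h(Q_1)^2$, and let $x^\circ(Z)$ and $h^\circ(Z)$ be the averages of $x(Z,a)$ and $h(Z,a)$ over $a$. Differentiating (5) gives

$$\boldsymbol h^{\mathsf T}\nabla^2f(\boldsymbol x)\boldsymbol h=(1-\gamma)\sum_{s\ne s'}T_{ss'}+\gamma k(k-1)\,\mathbb E\,x(Q_1)^{k-2}h(Q_1)^2, \tag{6}$$

where

$$T_{ss'}=\mathbb E\Big[h(Q_s)h(Q_{s'})\prod_{l\ne s,s'}x(Q_l)\Big].$$

The last term in (6) is at least $2\gamma\|\boldsymbol h\|^2$. It will be shown that

$$T_{ss'}\ge-qkr^k\varepsilon\,\|\boldsymbol h\|^2. \tag{7}$$

Condition on $w_1,\dots,w_k$ and put $J=\{w_s,w_{s'}\}$. For the indices $l$ with $w_l\notin J$, replace $x(Q_l)$ by $x^\circ(Z_{w_l})$, one index at a time. The error in one replacement is the expectation of

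$$h(Q_s)h(Q_{s'})\,\big(x(Q_l)-x^\circ(Z_{w_l})\big)\prod_{i\ne s,s',l}\phi_i , \tag{8}$$

where each $\phi_i$ is either $x(Q_i)$ or $x^\circ(Z_{w_i})$. If $l$ is repeated, averaging over $a_l$ shows that this expectation is zero.

Assume that $l$ is new. Each site in $J$ lies on at most one line through $w_l$, and there are at least four such lines. Thus, there is a corner $(w_l,L,L')$ whose two lines both miss $J$. Condition on all random choices except the tuple $(v_1,v_2,v_3,b)$ of this corner. Since $L\cap L'=\{w_l\}$, the factors in (8) are then of the following types.

- Factors belonging to sites outside $L\cup L'$ are constants. These include $h(Q_s)$ and $h(Q_{s'})$.
- Factors belonging to $L\setminus\{w_l\}$ are functions of $v_1$, and those belonging to $L'\setminus\{w_l\}$ are functions of $v_2$.
- Factors $\phi_i$ with $w_i=w_l$ are functions of $v_3$, since these indices are repeated.
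- The factor $x(Q_l)-x^\circ(Z_{w_l})$ is a function of $(v_3,b)$ whose average over $b\in\mathbb Z_q$ is zero. It can be written as $\sum_{\xi\ne0}G_\xi(v_3)\zeta^{\xi b}$ with $|G_\xi|\le r$.

By Lemma 3.3(ii), the conditional expectation of (8) has modulus at most $qr^k\varepsilon\,|h(Q_s)h(Q_{s'})|$. There are at most $k$ replacements. Moreover, $\mathbb E|h(Q_s)h(Q_{s'})|\le\|\boldsymbol h\|^2$, because $Q_s$ and $Q_{s'}$ both have the distribution $\mu$. After averaging over the sites, the total error is therefore at most $qkr^k\varepsilon\|\boldsymbol h\|^2$.

Once the replacements have been made, the only factors that still depend on the numbers $a_i$ are those with $w_i\in J$. By Lemma 4.1, these can be replaced by their averages without any error. What remains is

$$\mathbb E\Big[h^\circ(Z_{w_s})h^\circ(Z_{w_{s'}})\prod_{l\ne s,s'}x^\circ(Z_{w_l})\Big].$$

The sites are independent and uniform, and they are independent of step 1. Hence this equals

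$$\mathbb E\bigg[\Big(\frac1{|W|}\sum_{w}h^\circ(Z_w)\Big)^2\Big(\frac1{|W|}\sum_wx^\circ(Z_w)\Big)^{k-2}\bigg]\ge0,$$

which proves (7). By (4), (6) and (7),

$$\boldsymbol h^{\mathsf T}\nabla^2f(\boldsymbol x)\boldsymbol h\ge(2\gamma-qk^3r^k\varepsilon)\|\boldsymbol h\|^2\ge0 .\qquad∎$$

**LEMMA 4.3.** *If the formula is satisfiable, there is a map $\sigma$ from the lists to $\mathbb Z_q$ such that the event*

$$\mathcal G=\big\{(\sigma(Z_w)+b_w)_{w\in W}\in C\big\},$$

*which depends only on step 1, has probability at least $1-\gamma$.*

*Proof.* Take $\sigma$ from Lemma 3.3(i), and let $\sigma(Z)$ be the sum of its values on the entries of $Z$. With probability at least $1-D\varepsilon\ge1-\gamma$, the equations of all corners hold. The corner $(w,L,L')$ then contributes $\sigma(v_1)\mathbf 1_L+\sigma(v_2)\mathbf 1_{L'}\in C$ to the vector in question. ∎

### 4.3 *The main theorems*

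It remains to choose the lines and the shift rule. If $C$ is small, the shifts can be chosen so that almost no term has many more factors at the upper bound than the ET predicts.

**THEOREM 4.4.** *For every rational $r>1$ there is a number $k_0(r)$ such that, for each fixed $k\ge k_0(r)$, a Boolean formula can be mapped in polynomial time to a form $f$ of degree $k$ with the following properties.*

(i) *If the formula is unsatisfiable, then $f$ is convex on $[1,r]^n$.*

(ii) *If the formula is satisfiable, then for every box $B=[\underline x,\overline x]^n\subseteq[1,r]^n$ and every $t\in[\underline x,\overline x]$,*

$$\operatorname{vex}_Bf(t\mathbf 1)\le\rho^{\,k^{5/6}}f^B_{\mathrm E}(t\mathbf 1).$$

*Proof.* Let $q=k$ and $\gamma=1/(2kr^k)$, and let $g$ be the smallest odd integer with $g\ge k^{3/5}$. The sites are the pairs $(i,j)\in\mathbb Z_g^2$. The lines are the $4g$ sets on which $i$, $j$, $i+j$ or $i-j$ is constant. As $g$ is odd, two distinct lines share at most one site. Moreover, $|C|\le k^{4g}$ and $\mathbf 1\in C$.

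For $m=0,\dots,k$, let $I_m\subseteq\mathbb Z_k$ consist of the residues $1,\dots,m$. Put $\Delta=\sqrt{3gk\ln k}$. For every sequence of sites there is a vector $\beta$ such that

$$\#\{s:\ d'_{w_s}+\beta_s\in I_m\}\le m+\Delta\qquad\text{for all }d'\in C\text{ and all }m. \tag{9}$$

Indeed, for a uniform $\beta$ the count is binomial with mean $m$. By Hoeffding's inequality, it exceeds $m+\Delta$ with probability at most $\exp(-2\Delta^2/k)=k^{-6g}$. There are at most $(k+1)k^{4g}<k^{6g}$ pairs $(d',m)$, so some $\beta$ works for all of them. These vectors define the shift rule. Statement (i) is now Lemma 4.2.

For (ii), take $\sigma$ from Lemma 4.3 and fix $m$. For each $\theta\in\mathbb Z_k$, define a vertex $\boldsymbol Y^\theta$ of $B$ by

$$Y^\theta(Z,a)=\begin{cases}\overline x&\text{if }\sigma(Z)+a+\theta\in I_m,\\ \underline x&\text{otherwise.}\end{cases} \tag{10}$$

The average of these $k$ vertices is $t_m\mathbf 1$, where $\lambda(t_m)=m/k$.

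On the event $\mathcal G$, the vector $d'=(\sigma(Z_w)+b_w)_w+d+\theta\mathbf 1$ belongs to $C$. For each new index $s$,

$$\sigma(Z_{w_s})+a_s+\theta=d'_{w_s}+\beta_s .$$

By (9), at most $m+\Delta+N$ of the factors $Y^\theta(Q_s)$ equal $\overline x$, where $N$ is the number of repeated indices.

Given the earlier sites, an index is repeated with probability at most $k/g^2$. Since $\rho-1\le\rho\ln\rho\le r\ln\rho$,

$$\mathbb E\rho^N\le\Big(1+(\rho-1)\frac{k}{g^2}\Big)^k\le\exp\big((\rho-1)k^{4/5}\big)\le\rho^{\,rk^{4/5}} .$$

Put $M=\rho^{\,m+\Delta+rk^{4/5}}\ge1$ and $\eta=1-(1-\gamma)\Pr(\mathcal G)\le2\gamma$. Every product of $k$ variables is at most $\underline x^k\rho^k$ on $B$, and $N$ is independent of $\mathcal G$. Hence

$$\frac{f(\boldsymbol Y^\theta)}{\underline x^k}\le(1-\eta)M+\eta\rho^k\le M+2\gamma(\rho^k-1)\le M+\ln\rho\le\rho M, \tag{11}$$

where the third inequality uses $\rho^k-1\le kr^k\ln\rho$. By (1), it follows that $\operatorname{vex}_Bf(t_m\mathbf 1)\le\underline x^k\rho M$.

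An arbitrary $t$ lies in some interval $[t_m,t_{m+1}]$, and then $m+1\le k\lambda(t)+1$. The convexity of the envelope and (2) give

$$\operatorname{vex}_Bf(t\mathbf 1)\le\rho^{\,\Delta+rk^{4/5}+2}f_{\mathrm E}^B(t\mathbf 1).$$

Finally, $\Delta=O(k^{4/5}\sqrt{\ln k})$, so the exponent is at most $k^{5/6}$ for all $k\ge k_0(r)$. ∎

In case (i), the envelope at $t^*\mathbf 1$ is exactly $S(\rho)^k$ times the ET. Thus, for fixed $\rho$ and up to a factor $\rho^{o(k)}$, the two cases are the two extremes allowed by Proposition 2.2.

Although Theorem 4.4 is asymptotic, the same construction gives a gap in a small degree.

**THEOREM 4.5.** *For every fixed rational $r>1$, it is NP-hard to distinguish forms of degree five that are convex on $B=[1,r]^n$ from those that satisfy*

$$\operatorname{vex}_Bf(t\mathbf 1)\le\Big(1-\frac1{100}\Big(\frac{r-1}{r+1}\Big)^5\Big)f(t\mathbf 1),\qquad t=\frac{r+1}2 .$$

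*Proof.* Let $k=5$, $q=2$, $\omega=(r-1)/2$ and $\gamma=\omega^5/(1000r^5)$. Take five sites, let the lines be all pairs of sites, and always use $\beta=(1,0,0,0,0)$. Then $C$ consists of the vectors of even weight. If the formula is unsatisfiable, $f$ is convex by Lemma 4.2.

Otherwise, take $\sigma$ from Lemma 4.3. For $|\tau|\le\omega$, define $\boldsymbol Y_\tau\in B$ by

$$Y_\tau(Z,a)=t+\tau(-1)^{\sigma(Z)+a}.$$

Given $\mathcal G$, the vector $(\sigma(Z_w)+b_w)_w+d$ is uniform on $C$, so any four of its coordinates are independent and uniform.

If the five sampled sites are distinct, which has probability $24/625$, then any four of the five signs in $\prod_sY_\tau(Q_s)$ are independent and uniform, and the product of all five is $-1$. The conditional mean of the term is then $t^5-\tau^5$. In all other cases, the five signs are independent and uniform, and the mean is $t^5$. Consequently,

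$$f(\boldsymbol Y_\tau)\le t^5-\tfrac{24}{625}\tau^5+2\gamma r^5 .$$

Since $t\mathbf 1=\frac13\boldsymbol Y_\omega+\frac23\boldsymbol Y_{-\omega/2}$, formula (1) gives

$$\operatorname{vex}_Bf(t\mathbf 1)\le t^5-\tfrac{24}{625}\cdot\tfrac5{16}\,\omega^5+\tfrac1{500}\,\omega^5=t^5-\tfrac1{100}\,\omega^5 .\qquad∎$$

## 5. Comparisons with other techniques

In Sections 5.1 and 5.2, a rational $r>1$ and an integer $k\ge k_0(r)$ are fixed.

### 5.1 *Convex underestimators*

If the same grid points are used for all variables, the ET with piecewise linear approximations equals $f_{\mathrm E}^B$ on each cell $B$ along the diagonal. The first corollary therefore covers such grids as well as the undivided box.

**COROLLARY 5.1.** *Assume that P ≠ NP. Fix finitely many rational triples $(\underline x,t,\overline x)$ with $1\le\underline x<t<\overline x\le r$. For every polynomial bounding procedure $\mathcal A$, there is a form $f$ of degree $k$, convex on $[1,r]^n$, such that*

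$$\mathcal A(f,B,t\mathbf 1)\le\rho^{\,2k^{5/6}}f^B_{\mathrm E}(t\mathbf 1),\qquad B=[\underline x,\overline x]^n,$$

*holds for all the triples simultaneously.*

*Proof.* By (2), the number $f_{\mathrm E}^B(t\mathbf 1)$ does not depend on $f$. For each triple, fix a rational threshold strictly between $\rho^{k^{5/6}}$ and $\rho^{2k^{5/6}}$ times this number. Apply $\mathcal A$ to the form in Theorem 4.4.

If the formula is satisfiable, no threshold is exceeded. If the corollary were false, some threshold would be exceeded whenever the formula is unsatisfiable. Satisfiability could then be decided in polynomial time. ∎

**COROLLARY 5.2.** *For forms of degree $k$ on $B=[1,r]^n$, the ET approximates $\operatorname{vex}_Bf(\boldsymbol x)$ within the factor $S(r)^k$, whereas approximating it within the factor $S(r)^kr^{-2k^{5/6}}$ is NP-hard. Unless P = NP, every polynomial bounding procedure loses at least the latter factor on some convex form.*

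*Proof.* The first statement is Proposition 2.2. Let $m=\lceil k\lambda(t^*)\rceil$ and $t=1+(r-1)m/k\ge t^*$, so that $t^k/r^m\ge S(r)^k/r$. In the two cases of Theorem 4.4, the envelope at $t\mathbf 1$ equals $t^k$ and is at most $r^{m+k^{5/6}}$, respectively. The ratio of these numbers exceeds $S(r)^kr^{-2k^{5/6}}$. The remaining statements follow by comparing with a rational threshold, as in the previous proof. ∎

### 5.2 *Lower bounds from complete solvers*

A solver can also branch, tighten bounds or add grid points adaptively, so its lower bound need not come from one convex underestimator. Consider, therefore, for $m\in\{1,\dots,k-1\}$ and $t=1+(r-1)m/k$, the problem

$$\begin{aligned}\text{minimize}\quad&f(\boldsymbol x),\\ \text{subject to}\quad&\boldsymbol\mu^{\mathsf T}\boldsymbol x\ge t,\quad\boldsymbol x\in[1,r]^n,\end{aligned} \tag{12}$$

where $f$ is a form of degree $k$ and $\boldsymbol\mu=\nabla f(\mathbf 1)/k$. The entries of $\boldsymbol\mu$ are nonnegative and sum to one.

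By Jensen's inequality, $f^B_{\mathrm E}(\boldsymbol x)\ge\exp(k\sum_i\mu_i\hat X(x_i))\ge r^m$ on the feasible region, with equality at $t\mathbf 1$. Thus, the ET without additional grid points gives the lower bound $r^m$. If $f$ is convex on the box, the optimal value is $t^k$, because $\nabla f(t\mathbf 1)=kt^{k-1}\boldsymbol\mu$. For the value of $m$ used in Corollary 5.2, this is at least $S(r)^k/r$ times the ET bound.

**COROLLARY 5.3.** *Assume that P ≠ NP and fix $m$. For every polynomial-time algorithm that returns a valid lower bound for all problems (12), there is a convex instance on which the returned bound is at most $r^{2k^{5/6}}$ times the ET bound $r^m$.*

*Proof.* For the form (5), the vector $\boldsymbol\mu$ is the distribution in Lemma 4.1. Since $\mu(Z,a)$ does not depend on $a$, the vertices (10) satisfy $\boldsymbol\mu^{\mathsf T}\boldsymbol Y^\theta=t$ and are feasible. By (11), the optimal value is at most $r^{m+k^{5/6}}$ if the formula is satisfiable. Otherwise, the instance is convex. The threshold argument of Corollary 5.1 completes the proof. ∎

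### 5.3 *Some comments on the results*

The factor $\rho^{k^{5/6}}$ in Theorem 4.4(ii) cannot be replaced by one unless P = NP. The reason is that a single Hessian evaluation separates convex forms from those for which the ET is exact.

**PROPOSITION 5.4.** *If a form $f$ satisfies $\operatorname{vex}_Bf(t\mathbf 1)=f^B_{\mathrm E}(t\mathbf 1)$ for some $t\in(\underline x,\overline x)$, then $\nabla^2f(t\mathbf 1)$ is not positive semidefinite.*

*Proof.* Let $\boldsymbol Y$ attain the minimum in (1). Then equality holds throughout

$$\mathbb Ef(\boldsymbol Y)\ge\mathbb Ef^B_{\mathrm E}(\boldsymbol Y)\ge f^B_{\mathrm E}(t\mathbf 1).$$

The exponential function is strictly convex, so every value $\boldsymbol h$ of $\boldsymbol Y-t\mathbf 1$ satisfies $\sum_ip_{ji}h_i=0$ for all $j$. Since $f(t\mathbf 1)>f^B_{\mathrm E}(t\mathbf 1)$, some such $\boldsymbol h$ is nonzero in a variable that occurs in $f$. For this direction,

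$$\boldsymbol h^{\mathsf T}\nabla^2f(t\mathbf 1)\boldsymbol h=t^{k-2}\sum_jc_j\Big[\Big(\sum_ip_{ji}h_i\Big)^2-\sum_ip_{ji}h_i^2\Big]<0 .\qquad∎$$

The exponent $5/6$ is not claimed to be optimal, and the number $k_0(r)$ given by the proof is very large. The results concern the worst case. They are consistent with the gains from the positive power transformation observed in [15], and they say nothing about negative signomial terms. Whether Theorem 4.5 has a counterpart in degree three or four is not settled here.

## 6. Conclusions

Theorem 4.4 shows that, in large fixed degree, it is NP-hard to tell a convex posynomial from one whose envelope follows the ET along the diagonal up to a subexponential factor. Unless P = NP, Specht's ratio is therefore the exact exponential rate of the best polynomial-time underestimation of posynomials on $[1,r]^n$. This rate is attained by the ET, which treats every term separately and uses one secant per variable. No polynomial-time technique that is valid for all posynomials can improve the rate, even on the convex ones.
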